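# Open-Loop Planning with Hidden States Takes $(\log H)^{\Theta(KS^3)}$ Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-loop planners such as OLOP and KL-OLOP submit sequences of actions to a simulator and read only the rewards. Their worst-case budgets are exponential in the horizon $H=1/(1-\gamma)$. We determine the budget that is needed when the simulator has $K$ actions and $S$ hidden states, with no assumption on its dynamics. For all $S$ above an absolute constant, all large $H$ and all $\varepsilon\le 1/100$, normalised simple regret $\varepsilon$ costs
$$H\,\varepsilon^{-2}\,(\log H)^{\Theta(KS^3)}$$
calls. The number of rollouts is thus polylogarithmic in the horizon, and it cannot be independent of it. For fixed $S$ and $K$, our planner runs in time linear in its budget, plus a polynomial in $\log H$ and $1/\varepsilon$. We also obtain a fully polynomial approximation scheme for known unobservable MDPs with a fixed number of states and a discount factor written in binary.

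## 1 Introduction

A *Markov Decision Process* (MDP) describes a system that responds to each action with a random reward and a random change of state. Rewards are discounted by a factor $\gamma<1$, so a decision matters for about $H=1/(1-\gamma)$ steps. In *open-loop planning*, the agent looks for a good sequence of actions, fixed in advance. It tries sequences on a simulator, observes the rewards, and recommends an action after $n$ simulated steps. It never needs to represent or compare states.

The theory of this problem grew out of the deterministic planner OPD [11]. Bubeck and Munos [5] treated stochastic systems with OLOP. Leurent and Maillard [14] made that algorithm practical through Kullback-Leibler confidence bounds and a lazy implementation, and PlaTγPOOS [2] adapts to unknown ranges of rewards and noise. In the presence of noise, these methods reach regret $\varepsilon$ with a budget of order $\varepsilon^{-\max\{2,\,\log\kappa/\log(1/\gamma)\}}$, up to logarithms, where $\kappa\le K$ is the branching factor of near-optimal sequences. For $\kappa>1$, the exponent grows linearly with $H$. This is unavoidable on arbitrary reward trees [5], but those trees have exponentially many states. When the simulator has only $S$ states, discretising its transition probabilities gives a budget of $(H/\varepsilon)^{O(KS^2)}$.

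For *observed* states, the role of the horizon was raised by Jiang and Agarwal [12] and is now understood: the number of episodes need not depend on $H$ at all [15, 22]. For hidden states, time-varying kernels force exponentially many episodes [13]. Positive results typically assume that observations reveal the state [13, 16], or that a latent context is disclosed afterwards [23]. On the computational side, exact planning without observations is undecidable [17], as is the threshold problem for probabilistic automata of a fixed size [3]. Approximation at arbitrarily long horizons is available under ergodicity [6]. We know of no published work that determines the horizon dependence of open-loop planning in general finite MDPs.

**Contributions.** We prove three results.

- First, a non-adaptive planner reaches regret $\varepsilon$ with $O(H\varepsilon^{-2}(\log H)^{25KS^3})$ calls on every MDP with $S$ states.
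- Second, every planner needs $H\varepsilon^{-2}(\log H)^{\Omega(KS^3)}$ calls. This identifies the order of the exponent and rules out horizon-free learning with hidden states.
- Third, for fixed $S$ and $K$, near-optimal plans can be computed and stored with resources polynomial in $\log H$ and $1/\varepsilon$.

The main tool is a connection with the *coin problem* for bounded-width branching programs [4, 20, 21, 7]. We credit the ideas taken from that literature where they are used.

Section 2 describes the planner and the stability property behind it. Section 3 states the two sample complexity bounds, and Section 4 treats computation. Sections 5 and 6 prove the bounds. Two lemmas are proved in the Supplementary Material.

### Notations

The actions are $A=\{0,\dots,K-1\}$. We assume $K,S\ge2$ and $\gamma\in[1/2,1)$. A sequence $u$ has length $|u|$ and prefixes $u_{1:t}$. Action $a$ has transition matrix $P_a$ and mean reward vector $\mu_a$, and all rewards lie in $[0,1]$. The initial distribution is a row vector $x$, concentrated on state 1 unless stated otherwise. We write $P_u=P_{u_1}\cdots P_{u_{|u|}}$ and
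$$g(u_{1:t})=xP_{u_{1:t-1}}\mu_{u_t},\qquad J(u)=(1-\gamma)\sum_{t=1}^{|u|}\gamma^{t-1}g(u_{1:t}).\tag{1}$$
Returns are thus normalised to $[0,1]$. Let $V(u)$ be the supremum of $J$ over the infinite continuations of $u$, and let $V=V(\emptyset)$.

A *call* applies one action and returns one reward. A planner knows $S$, $K$ and $\gamma$. It may randomise, adapt to past rewards, and restart the simulator at any time. It never sees a state. After at most $n$ calls it recommends $a(n)\in A$ and incurs the simple regret $r_n=V-V(a(n))$. We denote by $n^*(\varepsilon)$ the least $n$ for which some planner has $\mathbb E r_n\le\varepsilon$ on all MDPs with at most $S$ states.

For a complex matrix, $\|X\|=\max_i\sum_j|X(i,j)|$. Absolute values and inequalities between matrices are entrywise. The notation $O(\cdot)$ hides factors that depend only on the numbers of states and actions. Inside an exponent, $O$, $\Omega$ and $\Theta$ hide absolute constants.

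## 2 Open-Loop Planning with Probes

### 2.1 General structure

Our planner evaluates a small set $W$ of sequences, called *probes*. They are chosen so that two models that agree on $W$ agree on all plans. Write $\|F\|_W=(\sum_{u\in W}F(u)^2)^{1/2}$.

The planner uses a finite set $\mathcal M_\alpha$ of $S$-state models, constructed in Section 2.3. For every $S$-state MDP, some $\theta\in\mathcal M_\alpha$ satisfies $\sup_u|J(u)-J_\theta(u)|\le\alpha$.

**Algorithm 1: planning with probes**

1. For $\alpha=\varepsilon/2,\varepsilon/4,\dots$, perform the following pass. Stop after the first pass that ends with $\alpha\sqrt{|W|}\le\varepsilon/32$.
   - Let $L$ be the least power of two with $L\ge H\log(1/\alpha)$. Initialise $W$ with all sequences of length between $1$ and $4^S$.
   - For each pair $\theta,\theta'\in\mathcal M_\alpha$, put $F=J_\theta-J_{\theta'}$ and find $u_F\in A^L$ with $|F(u_F)|\ge\max_{A^L}|F|-\alpha$. Add $u_F$ to $W$ if $|F(u_F)|>\max\{\alpha,\|F\|_W\}$.
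2. Let $M=\lceil64|W|/\varepsilon^2\rceil$. Roll out each $u\in W$ exactly $M$ times, cutting the rollouts so that $\lceil M\gamma^{t-1}\rceil$ of them reach step $t\le |u|$. Define $\hat J(u)$ by inserting the empirical mean rewards in (1).
3. Choose $\hat\theta\in\mathcal M_\alpha$ minimising $\|J_\theta-\hat J\|_W$.
4. Return $\hat u\in A^L$ with $J_{\hat\theta}(\hat u)\ge\max_{A^L}J_{\hat\theta}-\alpha$, and recommend its first action.

Only step 2 calls the simulator. The probes depend only on $S,K,\gamma,\varepsilon$, so they can be computed once and reused.

### 2.2 A stability property

The usual perturbation bound for a product of $L$ stochastic matrices requires each factor to be accurate to about $1/L$. For relative errors, far less accuracy is needed.

Call a complex matrix $X$, possibly rectangular, *$\rho$-stochastic* if its rows sum to one and $|X-P|\le\rho P$ for some stochastic matrix $P$.

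**Lemma 1 (Stability).** *For integers $w,L\ge1$, let*
$$b=\lceil4w\log(2\cdot8^wL)\rceil,\qquad\rho(w,L)=(8b)^{-w}.$$
*Every product of at most $L$ matrices of order $w$, each $\rho(w,L)$-stochastic, has norm at most $8^w$.*

The proof, in Appendix A, adapts the width reduction of Brody and Verbin [4] and Steinberger [20]. For programs driven by fair bits, related estimates follow from Fourier growth bounds [7]. Here the transition probabilities may be arbitrarily small.

### 2.3 Rounding

Fix $\tau,\sigma\in(0,1/2]$, and let $U$ be the $w\times w$ matrix with all entries $1/w$. For a stochastic matrix $X$, put $\bar X=(1-\tau)X+\tau U$. Round every entry of $\bar X$ down to an integer power of $1+\sigma$, and normalise the rows. Call the result $[X]$.

**Lemma 2 (Rounding).** *We have $|\bar X-[X]|\le\sigma[X]$, and $[X]$ lies in an explicit set of $O\big((\log(1/\tau)/\sigma)^{w^2}\big)$ matrices. If $\sigma\le\rho=\rho(w,L)$ and $k\le L$, then*
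$$\big\|X_1\cdots X_k-[X_1]\cdots[X_k]\big\|\le2\tau L+2\cdot8^w\sigma/\rho.$$

*Proof.* Rounding divides an entry by a factor in $[1,1+\sigma]$, and normalising multiplies it by such a factor. This gives the first claim. The count follows because the entries of $\bar X$ lie in $[\tau/w,1]$.

Replacing every $X_t$ by $\bar X_t$ changes the product by at most $2\tau L$, by telescoping. Next, consider
$$z\mapsto\prod_t\big([X_t]+z(\bar X_t-[X_t])\big)-\prod_t[X_t].$$
This polynomial vanishes at $0$. By Lemma 1, its norm is at most $2\cdot8^w$ on $|z|\le\rho/\sigma$. Apply the Schwarz lemma at $z=1$. ∎

To construct $\mathcal M_\alpha$, take
$$L'=\lceil H\log(4/\alpha)\rceil,\qquad \tau=\frac{\alpha}{8L'},\qquad \sigma=\frac{\alpha\,\rho(S,L')}{8^{S+1}}.$$
Include all models whose matrices lie in the set of Lemma 2 and whose mean rewards are multiples of $\alpha/4$. Rounding the matrices changes the first $L'$ terms of a return by at most $\alpha/2$ in total. Rounding the rewards and ignoring the later terms each cost at most $\alpha/4$. For fixed $S$ and $K$, the size of $\mathcal M_\alpha$ is polynomial in $\log H$ and $1/\alpha$.

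## 3 Sample complexity

**Theorem 1 (Upper bound).** *For every $\varepsilon\in(0,1/2]$ and every MDP with at most $S$ states, Algorithm 1 satisfies $\mathbb E r_n\le\mathbb E[V-J(\hat u)]\le\varepsilon$. Its number of calls is*
$$n=O\big(H\varepsilon^{-2}(\log H)^{25KS^3}\big).$$

**Theorem 2 (Lower bound).** *There are absolute constants $c>0$ and $S_0$ such that, for all $S\ge S_0$, $K\ge2$, $H\ge H_0(S,K)$ and $0<\varepsilon\le1/100$,*
$$n^*(\varepsilon)\ge H\varepsilon^{-2}(\log H)^{cKS^3}.$$

Together they give $n^*(\varepsilon)=H\varepsilon^{-2}(\log H)^{\Theta(KS^3)}$, with no logarithm of $1/\varepsilon$. The exponent has a simple interpretation. There are about $KS^2$ transition probabilities, and a good plan may have to know each of them to relative precision $(\log H)^{-\Theta(S)}$.

*Remark 1 (Scope).* Theorem 1 uses only the boundedness of the rewards and the form (1) of their means. It therefore applies to a simulator of any size whose mean rewards agree with those of some $S$-state MDP. In the instances of Theorem 2, nothing is observed until the state is absorbed, so feedback from rewards has no value. The lower bound therefore also holds for closed-loop learning in discounted partially observable MDPs.

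## 4 Time and memory complexity

Algorithm 1 must optimise returns over $A^L$ in known models. We do this by repeatedly doubling the length of the plans, and merging plans whose rounded transition matrices coincide. With the usual perturbation bound, the error would double at each stage. Lemma 2 shows that the errors of the stages only add.

Let $w=S+2$, and define the stochastic matrices
$$T_a=\begin{pmatrix}\gamma P_a&(1-\gamma)\mu_a&(1-\gamma)(\mathbf 1-\mu_a)\\0&1&0\\0&0&1\end{pmatrix}.$$
Then $J(u)=(x,0,0)\,T_u\,e_{S+1}$. Given $L=2^h$ and $\alpha$, we round with
$$\tau=\frac{\alpha}{8hL},\qquad \sigma=\frac{\alpha\,\rho(w,L)}{8^{w+1}h}.$$

**Algorithm 2: planning by doubling**

1. Set $\mathcal L_0=\{(a,T_a):a\in A\}$.
2. For $i=1,\dots,h$, form $(uu',[XX'])$ for all $(u,X),(u',X')\in\mathcal L_{i-1}$. Keep in $\mathcal L_i$ one pair for each distinct matrix, and store $uu'$ as two pointers.
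3. Return the sequence of a pair $(u,X)\in\mathcal L_h$ that maximises $(x,0,0)Xe_{S+1}$.

**Theorem 3 (Approximation scheme).** *Let $h\ge1$ and $\alpha\in(0,1/2]$. For any $S$-state MDP and any initial distribution, Algorithm 2 returns $u\in A^L$ with $J(u)\ge\max_{A^L}J-\alpha$. Its number of arithmetic operations and its memory are*
$$O\Big(\big(\log^S(L/\alpha)/\alpha\big)^{O(S^2)}\Big).$$

*Proof.* Define $\tilde T_a=T_a$, and $\tilde T_{uu'}=[\tilde T_u\tilde T_{u'}]$ whenever $|u|=|u'|$ is a power of two. By induction, $\mathcal L_i$ consists of pairs $(u,\tilde T_u)$ and contains every value that $\tilde T_u$ takes on $A^{2^i}$.

Fix $u\in A^L$. Let $\Pi_i$ be the product of the matrices $\tilde T_v$ over the consecutive blocks $v$ of $u$ of length $2^i$. Then $\Pi_0=T_u$ and $\Pi_h=\tilde T_u$. One obtains $\Pi_i$ from $\Pi_{i-1}$ by pairing the factors and rounding each pair. Lemma 2 gives $\|\Pi_i-\Pi_{i-1}\|\le\alpha/(2h)$. Hence $\|T_u-\tilde T_u\|\le\alpha/2$ for every $u$, which proves the guarantee.

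For $i\ge1$, Lemma 2 also gives $|\mathcal L_i|=O\big((\log^{w+2}(L/\alpha)/\alpha)^{w^2}\big)$. Each of the $h$ stages takes time polynomial in this bound. ∎

Taking $L$ of order $H\log(1/\alpha)$ gives a $2\alpha$-optimal plan in time polynomial in $\log H$ and $1/\alpha$. For rational data the bit complexity is also polynomial, because the rounded matrices come from a table of rationals of polynomial length.

**Property 1 (Time and memory complexity).** *For fixed $S$ and $K$, Algorithm 1 can be implemented with $O(n)+\mathrm{poly}(\log H,1/\varepsilon)$ arithmetic operations and $\mathrm{poly}(\log H,1/\varepsilon)$ memory.*

*Proof.* Consider the MDP that starts in $\theta$ or $\theta'$ with equal probabilities, with each reward $r$ of $\theta'$ replaced by $1-r$. Its return on $A^L$ is $(F+1-\gamma^L)/2$. Two runs of Algorithm 2 with accuracy $\alpha/2$, one for each sign of $F$, therefore find $u_F$.

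By Lemma 5 below, $1/\alpha$ stays polynomial in $\log H$ and $1/\varepsilon$, and hence so does $|\mathcal M_\alpha|$. The return of a stored sequence is evaluated by multiplying matrices along its pointers. A depth-first traversal emits its first $t$ actions in time $O(t+\log L)$. ∎

## 5 Proof of Theorem 1

We show that differences of returns lie close to a linear space of polylogarithmic dimension. The error will be proportional to the size of the difference, which is why the number of probes does not depend on $\varepsilon$.

We use a classical matrix identity (see Procesi [18]). Let $\nu=2^w$. There are real polynomials $f_\pi$ such that, for all complex matrices $X_1,\dots,X_\nu$ of order $w$,
$$X_1\cdots X_\nu=\sum_\pi f_\pi(X_1,\dots,X_\nu)\,X_{\pi_1}\cdots X_{\pi_k}.\tag{2}$$
Here $\pi$ ranges over the sequences of $k<\nu$ distinct indices, including the empty one, and each $f_\pi$ is a scalar polynomial in the matrix entries.

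To recall the derivation, the Nagata–Higman theorem [10] states that an algebra over $\mathbb Q$ satisfying $y^w=0$ has all products of $2^w-1$ elements equal to zero. Taking multilinear parts, $X_1\cdots X_\nu$ is a linear combination of terms $Q\,\mathrm{Sym}(Q_1,\dots,Q_w)\,Q'$. The monomials $Q,Q_i,Q'$ together use each variable once, the $Q_i$ are nonempty, and $\mathrm{Sym}$ sums the products in all orders. The polarised Cayley–Hamilton identity rewrites $\mathrm{Sym}$ through products of proper subsets of the $Q_i$, with coefficients polynomial in traces.

**Lemma 3 (Reduction to short sequences).** *There is $C=C(w)$ with the following property. For each sequence $u$ there are real polynomials $c_{u,v}$ such that*
$$P_u=\sum_{|v|<\nu}c_{u,v}(P)\,P_v$$
*for all families $P=(P_a)$ of complex matrices of order $w$. If all products of at most $|u|$ of these matrices have norm at most $8^w$, then $\sum_v|c_{u,v}(P)|\le(|u|+1)^C$.*

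*Proof.* The case $|u|<\nu$ is trivial. Otherwise, cut $u$ into $\nu$ blocks of length at least $\lfloor|u|/\nu\rfloor\ge(|u|+1)/(2\nu)$. Apply (2) to the products of the blocks. Every resulting sequence $u'$ omits a block, so
$$|u'|+1\le\Big(1-\frac1{2\nu}\Big)(|u|+1).$$
Under the norm assumption, $\sum_\pi|f_\pi|\le C_1(w)$. Induction on $|u|$ proves the claim for any $C$ with $C_1(1-1/(2\nu))^C\le1$. ∎

**Lemma 4 (Approximate dimension).** *For $\eta\in(0,1/2]$, there is a linear space $\mathcal V$ of real functions on finite sequences, of dimension $O\big(\log(H/\eta)^{Kw^2(w+2)}\big)$, with the following property. Let $g$ and $F$ be given by the two formulas in (1), for stochastic matrices of order $w$ and arbitrary real vectors $x,\mu_a$. Then some $f\in\mathcal V$ satisfies*
$$\sup_u|F(u)-f(u)|\le\eta\max_{1\le|v|\le\nu}|g(v)|.$$

*Proof.* By Lemma 3,
$$F(u)=\sum_{|v|<\nu}\sum_{a\in A}g(va)\,\Phi_{u,v,a}(P),\qquad\Phi_{u,v,a}=(1-\gamma)\sum_{t:\,u_t=a}\gamma^{t-1}c_{u_{1:t-1},v}.$$
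If all the numbers $g(va)$ vanish, then $F=0$. Otherwise, normalise their largest modulus to one. We make three approximations, each with error at most $\eta/3$.

*Truncation.* The terms with $t>L$ contribute at most $(1-\gamma)\sum_{t>L}\gamma^{t-1}t^C$. This is at most $\eta/3$ for some $L=O(H\log(H/\eta))$. Drop these terms from $\Phi$, and define
$$\Psi_u(P')=\sum_{v,a}g(va)\,\Phi_{u,v,a}(P'),$$
where the numbers $g(va)$ stay fixed as $P'$ varies. Whenever all products of at most $L$ matrices of $P'$ have norm at most $8^w$, we have $|\Psi_u(P')|\le L^C$.

*Smoothing.* For $|z|\le1/L$, such products of the matrices $P_a+z(U-P_a)$ have norm at most $e^2\le8^w$. Take $\tau=\eta/(6L^{C+1})$. The Schwarz lemma gives $|\Psi_u(\bar P)-\Psi_u(P)|\le2L^{C+1}\tau=\eta/3$.

*Taylor expansion.* Round with $\sigma=\rho(w,L)/2$, and put $Q_a=[P_a]$ and $E_a=\bar P_a-Q_a$. For $|z|\le2$, the matrices $Q_a+zE_a$ are $\rho(w,L)$-stochastic. By Lemma 1, $|\Psi_u(Q+zE)|\le L^C$ on this disc. By Cauchy's estimate, truncating at degree $k=\lceil\log_2(3L^C/\eta)\rceil$ changes the value at $z=1$ by at most $L^C2^{-k}\le\eta/3$.

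As a function of $u$, the truncated value is a linear combination of the Taylor coefficients of $\Phi_{u,v,a}$ at $Q$ of order at most $k$. Let $\mathcal V$ be the span of these coefficients, over all $v$, $a$ and all possible $Q$. Put $\ell=\log(H/\eta)$. By Lemma 2 there are $O(\ell^{(w+1)Kw^2})$ families $Q$. There are $O(\ell^{Kw^2})$ monomials, and $O(1)$ pairs $(v,a)$. ∎

The next lemma uses the determinant argument behind the eluder dimension of linear classes [19].

**Lemma 5 (Number of probes).** *Every pass of Algorithm 1 ends with $|W|\le\bar W$, where $\bar W=O\big((\log H)^{12KS^3+1}\big)$ does not depend on $\alpha$.*

*Proof.* Put $w=2S$, so that $\nu=4^S$. The initial set $W$ has size $O(1)$. Let $u^1,u^2,\dots$ be the sequences added to it. Let $F_i$ be the difference that caused $u^i$ to be added, divided by its value at $u^i$. By construction,
$$F_i(u^i)=1,\qquad\sum_{j<i}F_i(u^j)^2\le1,\qquad\max_{A^L}|F_i|\le2,\qquad\max_{|v|\le\nu}|F_i(v)|\le1.$$
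Each $F_i$ has the form (1), with block-diagonal matrices and a signed vector $x$. Subtracting its values at consecutive prefixes shows that its function $g$ satisfies $|g(v)|\le2^\nu H$ for $|v|\le\nu$.

Apply Lemma 4 with $\eta=c/H^2$. The dimension is at most some $d=O(\log(H/c)^{12KS^3})$, with an implicit constant independent of $c$. Let $k=\lceil C_2\,d\log(2d)\rceil$, where the absolute constant $C_2$ is large enough that
$$(17/16)^k>(1+9kd)^d.\tag{3}$$
Choose $c=c(S,K)$ so small that $2^\nu c/H\le1/(2\sqrt k)$ for all $H\ge2$. Every $F_i$ is then uniformly within $1/(2\sqrt k)$ of some $f_i\in\mathcal V$.

Suppose that $k$ sequences are added. Restrict $\mathcal V$ to $u^1,\dots,u^k$, and let $d'\le d$ be the resulting dimension. Fix a basis, and choose $d'$ of these points that maximise the absolute determinant of its evaluation matrix. By Cramer's rule, $f_i(u^j)=\langle y_i,\phi_j\rangle$, where $y_i$ lists the values of $f_i$ at the chosen points and $\|\phi_j\|_\infty\le1$. In particular, $\|y_i\|_2^2\le9d$.

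Let $\Sigma_i=I/(9d)+\sum_{j<i}\phi_j\phi_j^\top$. Then
$$y_i^\top\Sigma_iy_i\le1+(3/2)^2<4,\qquad\langle y_i,\phi_i\rangle\ge1/2.$$
By Cauchy–Schwarz, $\phi_i^\top\Sigma_i^{-1}\phi_i\ge1/16$. Hence $\det\Sigma_{k+1}/\det\Sigma_1\ge(17/16)^k$. The mean eigenvalue of $\Sigma_{k+1}$ is at most $1/(9d)+k$, so the same ratio is at most $(1+9kd)^d$. This contradicts (3). ∎

We can now prove Theorem 1.

*Budget.* By Lemma 5, step 1 stops with $\alpha\ge\varepsilon/(64\sqrt{\bar W})$. Thus $L=O(H\log(\bar W/\varepsilon))$. The number of calls is at most
$$|W|\,(MH+L+4^S)=O(H\bar W^2/\varepsilon^2),$$
and $24KS^3+2\le25KS^3$.

*Regret.* The estimate $\hat J(u)$ is unbiased. By Minkowski's inequality, its standard deviation is at most
$$(1-\gamma)\sum_{t\ge1}\frac{\gamma^{t-1}}{2\sqrt{M\gamma^{t-1}}}\le\frac1{\sqrt M}.$$
So $Z=\|\hat J-J\|_W$ satisfies $\mathbb EZ\le\sqrt{|W|/M}\le\varepsilon/8$.

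Let $\bar\theta\in\mathcal M_\alpha$ be $\alpha$-close to the true MDP, and put $F=J_{\hat\theta}-J_{\bar\theta}$. The choice of $\hat\theta$ gives
$$\|F\|_W\le2\|J_{\bar\theta}-\hat J\|_W\le2\alpha\sqrt{|W|}+2Z.$$
Whether or not $u_F$ was added, the final set $W$ satisfies $\max_{A^L}|F|\le2\alpha+\|F\|_W$. Therefore
$$\max_{A^L}|J_{\hat\theta}-J|\le5\alpha\sqrt{|W|}+2Z.$$
Truncation at depth $L$ and the optimisation in step 4 each lose at most $\alpha$. Hence
$$\mathbb E[V-J(\hat u)]\le12\alpha\sqrt{|W|}+4\,\mathbb EZ\le\varepsilon.$$
Finally, $V(\hat u_1)\ge J(\hat u)$. ∎

## 6 Proof of Theorem 2

We build a lock whose combination consists of its own transition probabilities.

**Lemma 6 (Lock).** *There is an absolute constant $C_0$ with the following property. Let $m\ge6$ and $h=\lfloor m/2\rfloor-2$, and let $k$ be an even integer, large enough in terms of $m$ and $K$. There are $\Lambda=(k/2)^{hKm^2}$ controlled Markov chains, indexed by $\theta$, with $K$ actions, at most $C_0m$ states and an absorbing state* open. *The probability $p_\theta(u)$ of being in that state after $u$ satisfies:*

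1. *$\Lambda^{-1}\sum_\theta p_\theta(u)\le3/\Lambda$ for every $u$;*
2. *for every $\theta$, some $u$ of length at most $e^{C(m,K)k}$ has $p_\theta(u)\ge0.95$.*

### 6.1 The lock

Put $D=Km^2$, $N=(k/2)^h$ and $\eta=1/(4mN)$. The secret $\theta=(\theta_0,\dots,\theta_{D-1})$ lists the biases of $D$ coins, each in $\{N\eta,(N+1)\eta,\dots,(2N-1)\eta\}$. There are $\Lambda=N^D$ secrets.

We first describe the lock through the *instructions*
$$\mathsf{toss}_j\ (0\le j<D),\quad\mathsf{up},\quad\mathsf{down},\quad\mathsf{merge},\quad\mathsf{guess},\quad\mathsf{end}.$$
Section 6.3 encodes them by actions. Each $\mathsf{end}$ closes a *round*. At the start of a round, the lock secretly selects one of two checkers, with equal probabilities.

**The tester** holds a uniform bit $z$ and a position $y$, initially $0$. It performs the updates
$$\mathsf{up}:y+1,\qquad\mathsf{down}:y-1,\qquad\mathsf{merge}:y-\mathbb 1_{y>0},\qquad\mathsf{toss}_j:y+\mathbb 1_{y>0}+B\,\mathbb 1_{y=0},$$
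clipped to $[-m,m]$. Here $B$ is a fresh Bernoulli variable of mean $\theta_j+z\eta$. On $\mathsf{guess}$, the tester rejects unless $\mathbb 1_{y>0}=z$. It then resets $y$ to $0$ and redraws $z$. A *test* is the string that precedes a $\mathsf{guess}$, back to the previous $\mathsf{guess}$ or the start of the round.

**The auditor** enforces that every coin is tested. It holds one flag, initially raised, and uses a small parameter $\xi$.

- On $\mathsf{toss}_j$, it rejects with probability $\xi^{D-j}$ if the flag is raised. It then redraws the flag, raising it with probability $\xi^j$.
- On $\mathsf{guess}$, a raised flag stays raised with probability $\xi$.
- On $\mathsf{end}$, it rejects if the flag is raised.

Rejection is absorbing. After a round without rejection, the lock opens with probability $\delta$, and otherwise starts a new round. Comparing rare events over repeated rounds is a technique of Freivalds [9]; see also [8].

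The following lemma says that a plan that knows a bias can pass its test. It is proved in Appendix B, by the usual amplification with AND-OR formulas [1, 4].

**Lemma 7 (Passing a test).** *For every $j$ and every value of $\theta_j$, there is a test that tosses only coin $j$, has at most $4k^2(8m)^{k(h+1)}$ instructions, and fails with probability at most $4^{-k^2}$.*

We set
$$T=D\big(4k^2(8m)^{k(h+1)}+1\big)+1,\qquad\xi=\frac1{200\,T\Lambda},\qquad\delta=\frac{\xi^{D-1}}\Lambda.$$
For fixed $m$ and $K$, the logarithms of $T$, $1/\xi$ and $1/\delta$ are at most linear in $k$.

### 6.2 Analysis of the lock

Consider a round that tosses the coins $j_1,\dots,j_s$, and put $j_0=0$ and $j_{s+1}=D$. Let $g_t$ count the guesses between tosses $t$ and $t+1$, treating the start and the end of the round as tosses $0$ and $s+1$. Rejection by the auditor is the union of $s+1$ events, with probabilities
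$$\xi^{\,D+j_t+g_t-j_{t+1}},\qquad0\le t\le s.\tag{4}$$

**Lemma 8 (A round fits one secret).** *A given round is rejected with probability less than $\xi^{D-1}/2$ under at most one $\theta$.*

*Proof.* Suppose this happens under $\theta$. Each checker then rejects with probability less than $\xi^{D-1}\le1/4$. By (4), $j_{t+1}\le j_t+g_t$ for all $t$. A test without tosses fails with probability $1/2$, so every test contains a toss. Thus $g_0=0$ and $g_t\le1$.

It follows that the first coin tossed is $0$, and that the last is $D-1$ and is followed by a guess. The index never increases within a test, and it increases by at most one between tests.

Fix $j$, and take the first test whose last toss has index at least $j$. Its first toss has index at most $j$. So this test tosses only coin $j$. The choice of the test depends only on the round.

Let $f(p)$ be the probability that this test ends with $y>0$ when its coin has bias $p$. Every update is nondecreasing in $y$ and in $B$, so $f$ is nondecreasing. The test is passed with probability
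$$\tfrac12\big(1+f(\theta_j+\eta)-f(\theta_j)\big)>\tfrac34.$$
Hence $f$ increases by more than $1/2$ on $[\theta_j,\theta_j+\eta]$. At most one admissible $\theta_j$ has this property. ∎

*Proof of Lemma 6, part 1.* Fix a string of instructions. Let $q_i(\theta)$ be the probability that its $i$-th round, once started, is not rejected. The probability of opening is
$$\sum_i\delta(1-\delta)^{i-1}\prod_{l\le i}q_l(\theta).$$
By the AM-GM inequality, the product is at most $i^{-1}\sum_{l\le i}q_l(\theta)^i$. By Lemma 8, its average over $\theta$ is at most $1/\Lambda+(1-\xi^{D-1}/2)^i$. Summing over $i$ gives at most $1/\Lambda+2\delta/\xi^{D-1}=3/\Lambda$.

*Proof of Lemma 6, part 2.* Form a round from the tests of Lemma 7 for $j=0,\dots,D-1$, in this order, each followed by a guess. It has at most $T$ instructions, and every probability in (4) equals $\xi^D$. Repeat this round $\lceil4/\delta\rceil\le5/\delta$ times. The lock fails to open with probability at most
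$$e^{-4}+\frac5\delta\big(T\xi^D+D4^{-k^2}\big)=e^{-4}+\frac1{40}+\frac{5D4^{-k^2}}\delta.$$
This is less than $0.05$ for large $k$. The string has at most $5T/\delta$ instructions, and each takes at most $2m+4$ actions in the encoding below.

### 6.3 Encoding with $O(m)$ states

There are $Km^2$ coins, so the lock cannot store the index of a coin. We complete the proof of Lemma 6 by showing that it need not.

Read an action as the bit $0$ if it equals $0$, and as $1$ otherwise. Three bits specify the type of an instruction, and the two unused codes mean $\mathsf{up}$. For a toss, write $j=am^2+im+i'$ with $a\in A$ and $0\le i,i'<m$. The type is followed by
$$1^i0,\qquad\text{the action }a,\qquad1^{i'}0.$$
Unary lengths are read modulo $m$. Every sequence of actions then parses uniquely into instructions, with possibly an unfinished one at the end. The parser has an absolutely bounded number of phases.

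If $y\ne0$, the tester does not need the index, and it keeps $y$ while skipping the fields. If $y=0$, it uses its register to count $i$. On reading $a$, it moves the register to $l\in\{0,\dots,m-1\}$ with probability $\theta_{am^2+im+l}+z\eta$. These probabilities sum to at most $1/2$, and the remaining mass goes to an inert value $\perp$. Each subsequent $1$ decrements the register modulo $m$. At the closing $0$, the tester sets $B=1$ exactly when the register is $0$. This has probability $\theta_j+z\eta$, as required.

The auditor also counts $i$. On reading $a$, with $j'=am^2+im$, it draws independent bits $B_1,B_2$ of means $\xi^{D-j'-m}$ and $\xi^{j'}$. It then reuses its counter for $i'$. At the closing $0$, it rejects with probability $B_1\xi^{m-i'}$ if the flag is raised. It raises the new flag with probability $B_2\xi^{i'}$. The resulting probabilities are $\xi^{D-j}$ and $\xi^j$.

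Each checker stores a bounded number of bits and one register with at most $3m+2$ values. The total number of states is at most $C_0m$, with $C_0$ independent of $K$ and $k$. ∎

### 6.4 From the lock to simple regret

Let $S_0=6C_0+4$ and $m=\lfloor(S-4)/C_0\rfloor$. Let $k$ be the largest even integer with $e^{C(m,K)k}\le H/100$. Put $\Delta=25\varepsilon\le1/4$.

The MDP $\mathsf M_\theta$ adds four states to the lock: *initial*, *safe*, *high* and *low*. From *initial*, action $0$ enters the lock, and every other action leads to *safe*. The states *high* and *low* are absorbing. The reward is $1$ in *high* and $0$ elsewhere.

At each step in a state $s$ of the lock, or in $s=\textit{safe}$, the process is absorbed with probability $1/H$. It then moves to *high* with probability $q(s)$, and to *low* otherwise, where
$$q(\textit{open})=\tfrac12+\Delta,\qquad q(\textit{safe})=\tfrac12+\tfrac\Delta2,\qquad q(s)=\tfrac12\ \text{ otherwise}.$$
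If the process is not absorbed, the lock makes its usual transition and *safe* stays in place. The null MDP $\mathsf M_\emptyset$ is defined in the same way, with any secret and with $q(\textit{open})=1/2$.

*Values.* Absorption occurs at step $t\ge2$ with probability $(1-\gamma)\gamma^{t-2}$, and moving to *high* then yields the return $\gamma^t$. The total weight of all steps is $\omega=\gamma^2/(1+\gamma)$, which is at least $0.48$ for large $H$. Going to *safe* has value $\omega(1+\Delta)/2$. In $\mathsf M_\emptyset$, action $0$ has value $\omega/2$. In $\mathsf M_\theta$, part 2 of Lemma 6 and $\gamma^H\ge1/4$ give
$$V(0)\ge\omega/2+0.95\,\gamma^{H/50}\omega\Delta\ge\omega/2+0.92\,\omega\Delta.$$
So recommending $0$ in $\mathsf M_\emptyset$, or any other action in $\mathsf M_\theta$, costs at least $\Delta/5$.

*Information.* We may tell the planner, after each call, whether and where absorption occurred, since this determines the rewards. The probability of absorption does not depend on the state of the lock. Hence, given the history, an unabsorbed lock that has received the actions $u$ is open with probability $p_\theta(u)$. The divergence between the laws of the next observation under $\mathsf M_\emptyset$ and $\mathsf M_\theta$ is
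$$\frac1H\,\mathrm{kl}\Big(\frac12,\frac12+\Delta p_\theta(u)\Big)=-\frac{\log\big(1-4\Delta^2p_\theta(u)^2\big)}{2H}\le\frac{4\Delta^2p_\theta(u)}H.$$
All other calls contribute zero. The chain rule and part 1 of Lemma 6 give
$$\frac1\Lambda\sum_\theta\mathrm{KL}(\mathbb P_\emptyset\,\|\,\mathbb P_\theta)\le\frac{12\,n\Delta^2}{\Lambda H}.\tag{5}$$

Suppose that $n\le\Lambda H/(24\Delta^2)$. Then some $\theta$ has divergence at most $1/2$, and total variation distance at most $1/2$ by Pinsker's inequality. On one of $\mathsf M_\emptyset$ and $\mathsf M_\theta$, the planner errs with probability at least $1/4$. Its expected regret there is at least $\Delta/20>\varepsilon$. Therefore
$$n^*(\varepsilon)\ge\frac{\Lambda H}{15000\,\varepsilon^2}.$$
Since $k$ grows linearly with $\log H$, we have $\Lambda/15000\ge(\log H)^{hKm^2/2}$ for $H\ge H_0(S,K)$. Both $h$ and $m$ are at least an absolute constant times $S$. ∎

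A rollout of any length makes at most $H$ calls inside the lock in expectation. So (5) also holds with $n/H$ replaced by the number of rollouts, and $\varepsilon^{-2}(\log H)^{cKS^3}$ rollouts are necessary even if their length is free.

## 7 Conclusion

With $S$ hidden states, open-loop planning costs $\varepsilon^{-2}(\log H)^{\Theta(KS^3)}$ rollouts, and the computation outside the simulator is also polylogarithmic in the horizon. Both upper bounds come from the stability of long stochastic products under relative errors. The lower bound shows that a plan can be forced to use this precision, up to a constant in the exponent, on a constant fraction of the transition probabilities at once.

These results concern growth in $H$ and $1/\varepsilon$. Their constants in $S$ and $K$ are very large, and we make no claim of practical performance. The leading constant in the exponent remains open, as does the smallest $S$ for which the number of rollouts must grow with $H$.

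# Supplementary Material

## A Proof of Lemma 1

A $\rho$-stochastic matrix has norm at most $1+\rho$. Expanding a product shows that a product of $k$ such matrices is $((1+\rho)^k-1)$-stochastic. Inserting stochastic factors does not change this bound.

**Splitting one factor.** Let $X$ be $\rho$-stochastic of order $s\ge2$, and put $c=1/(4s)$. We claim that $X$ is a convex combination of a permutation matrix and a matrix
$$Y=cG+(1-c)R,\tag{6}$$
where $G$ is stochastic with a zero column and $R$ is $2\rho$-stochastic.

Let $P$ be stochastic with $|X-P|\le\rho P$. Call $P$ *colliding* if some non-injective map $\pi$ has $P(i,\pi(i))\ge1/(2s)$ for all $i$. In that case, let $G$ be the matrix of $\pi$. Then $cG\le P/2$, so $|X-P|\le2\rho(P-cG)$. Hence $R=(X-cG)/(1-c)$ is $2\rho$-stochastic, and $X$ itself has the form (6).

Suppose now that $P$ is not colliding. Choosing a largest entry in each row gives a permutation $\pi$, with matrix $\Pi$. Put $\beta=2\max_i(1-P(i,\pi(i)))$. If $\beta\ge1$, some row has a second entry of size at least $1/(2s)$, and redirecting $\pi$ to it shows that $P$ is colliding. So $\beta<1$. If $\beta=0$, then $X=\Pi$. Otherwise define
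$$P'=\frac{P-(1-\beta)\Pi}\beta,\qquad X'=\frac{X-(1-\beta)\Pi}\beta.$$
Each row of $P'$ has mass at most $1/2$ outside $\pi$, with equality in some row. So $P'$ is stochastic and colliding. Outside $\pi$, we have $|X'-P'|\le\rho P'$. The rows of $X'-P'$ sum to zero, so the entry $(i,\pi(i))$ has modulus at most $\rho/2\le\rho P'(i,\pi(i))$. The colliding case applies to $X'$, which proves the claim.

**Reducing the width.** Let $\rho_s=(8b)^{-s}$. We show by induction on $s\le w$ that a product of at most $L$ matrices of order $s$, each $\rho_s$-stochastic, has norm at most $8^s$. For $s=1$, every factor equals $1$.

Let $s\ge2$. By the claim and convexity of the norm, we may assume that every factor is a permutation or has the form (6). This form is preserved under multiplication by permutations on either side. Unless the product is a permutation, we may therefore assume that all factors have the form (6). Such factors are $2\rho_s$-stochastic. Moreover, any product of at most $2b$ matrices that are $2\rho_s$-stochastic is $\rho_{s-1}$-stochastic, because
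$$(1+2\rho_s)^{2b}-1\le8b\rho_s=\rho_{s-1}.$$
In particular, its norm is at most $9/8$.

Cut the product into blocks of $b$ factors and a shorter remainder. Expand each block according to its first occurrence of $G$:
$$Y_1\cdots Y_b=\underbrace{\sum_{j=1}^bc(1-c)^{j-1}R_1\cdots R_{j-1}G_jY_{j+1}\cdots Y_b}_{Z}+\underbrace{(1-c)^bR_1\cdots R_b}_{Z'}.$$
By the choice of $b$, $\|Z'\|\le2e^{-b/(4w)}\le1/(8^wL)$.

Each $G_j$ has a zero column, so it factors into stochastic matrices of sizes $s\times(s-1)$ and $(s-1)\times s$. Thus $Z$ is a combination, with nonnegative weights of sum at most one, of products $BC$ of these sizes. Each of $B$ and $C$ contains fewer than $b$ perturbed factors. A product of $k$ matrices of type $Z$ is then a combination of the same kind of terms
$$B_1(C_1B_2)\cdots(C_{k-1}B_k)C_k.$$
The brackets are $\rho_{s-1}$-stochastic of order $s-1$. By induction, every run of matrices of type $Z$ has norm at most $\Gamma=4\cdot8^{s-1}$.

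Finally, expand the whole product according to the set of blocks that contribute $Z'$. Including the remainder, its norm is at most
$$\frac98\sum_{k\ge0}\binom Lk\Gamma^{k+1}(8^wL)^{-k}\le\frac98\,\Gamma\Big(1+\frac1{2L}\Big)^L\le2\Gamma=8^s.\qquad∎$$

## B Proof of Lemma 7

**A formula that separates the two biases.** Consider an AND-OR formula whose leaves are independent tosses of coin $j$. Let $\pi_z$ be the probability that it is true when the bias is $\theta_j+z\eta$. Say that the formula has *gap* $g$ if
$$\frac1{4m}\le\pi_0\le\frac14,\qquad\pi_1\ge(1+g)\pi_0.$$
A single leaf has gap $1/(2N)$.

Given a formula with gap $g$, put $q=\pi_0^k\le1/16$ and $t=\lfloor1/(4q)\rfloor$. Form the OR of $t$ conjunctions, each of $k$ independent copies of the formula. Since $3/16\le tq\le1/4$, the new formula has
$$\tfrac18\le1-e^{-3/16}\le\pi_0'\le tq\le\tfrac14.$$
Suppose that $kg\le1$. We have $\pi_1^k\ge(1+kg)q$, and the derivative of $r\mapsto1-(1-r)^t$ is at least $t/2$ on $[q,2q]$. Therefore $\pi_1'-\pi_0'\ge tqkg/2\ge\pi_0'kg/2$, and the new formula has gap $kg/2$.

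Since $N=(k/2)^h$, the condition $kg\le1$ holds during the first $h$ steps, and these steps produce gap $1/2$. One more step gives
$$\pi_0\le\tfrac14,\qquad1-\pi_1\le\exp\big(-\tfrac3{16}(3/2)^k\big).$$
Take the AND of $k^2$ copies of this formula. For large $k$, both error probabilities are at most $4^{-k^2}$.

Each step multiplies the number of leaves by $kt\le(8m)^k$. The final formula has depth $2h+3$ and at most $k^2(8m)^{k(h+1)}$ leaves.

**Evaluating the formula with the tester.** Split each gate into binary gates associated to the left. Define strings of instructions by $I_{\text{leaf}}=\mathsf{toss}_j$ and
$$I_{\varphi\wedge\psi}=I_\varphi\ \mathsf{down}\ I_\psi\ \mathsf{up}\ \mathsf{merge},\qquad I_{\varphi\vee\psi}=I_\varphi\ I_\psi\ \mathsf{down}\ \mathsf{merge}\ \mathsf{up}.$$
Ignore clipping for the moment. Checking the cases $y<0$, $y=0$ and $y>0$ shows by induction that $I_\varphi$ maps
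$$y\mapsto y+\mathbb 1_{y>0}+\varphi\,\mathbb 1_{y=0},$$
where $\varphi\in\{0,1\}$ is the value of the formula.

Let $R(\varphi)$ be the largest distance from the starting position during $I_\varphi$. A leaf has $R=1$, and both binary gates have $R\le\max\{R(\varphi),R(\psi)+1\}$. A left-associated gate of any fan-in therefore increases $R$ by at most one. Our formula has $R\le2h+4\le m$, so no clipping occurs from $y=0$.

The string uses at most four instructions per leaf, and it ends with $y>0$ exactly when the formula is true. ∎
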